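# Federated Learning Before the Chains Mix: Tight Limits for Non-Reversible Markovian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning with Markovian data, collaboration reduces variance, but each client is still expected to wait for its own chain to mix. We determine how much of this wait collaboration can remove. We use the assumptions of Huynh, Egan, Neglia and Gorce, imposed on each client: the transition density with respect to the stationary law is at most $C$, and the pseudo spectral gap is at least $1/\tau$. The chains may be non-reversible, with general state spaces, and the objective is smooth and non-convex. The answer is governed by the integer $n=\lfloor C\rfloor\ge2$. For small $\epsilon$ and $M\ge\mathrm{poly}(1/\epsilon)$ clients, the minimax number of samples per client needed to find an $\epsilon$-stationary point is
$$\Theta\left(\tau\log\frac1\epsilon\left(\frac{\log(1/\epsilon)}{\log M}\right)^{2/n}+\tau^{n/(n+2)}\log\frac1\epsilon\right).$$
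If the clients share an unknown kernel, the gain becomes polynomial in $M$. Then $O(\log\tau)$ samples from each of $\tau^{4(n-1)+o(1)}$ clients suffice for accuracy $\tau^{-o(1)}$, and this exponent is optimal for non-integer $C$. Both results follow from a structural theorem: a kernel with density at most $C$ has at most $n-1$ slow modes, and they asymptotically obey the Dmitriev–Dynkin bound for $n\times n$ stochastic matrices.

## 1 Introduction

Sensors and wearable devices observe processes that evolve slowly and start away from equilibrium. The model to be learned usually concerns their long-run behavior. Averaging over many devices reduces the variance of a gradient estimate, but leaves the bias caused by the initial states. The usual remedy is to wait for several mixing times.

Huynh, Egan, Neglia and Gorce [1] formalized this setting as streaming federated learning (FL) with Markovian data. For $M$ clients and a smooth non-convex objective, they bound the number of samples per client by
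$$O\left(\frac{C_\infty L\Delta\sigma^2}{\nu_{ps}M\epsilon^4}\right),$$
where $C_\infty$ bounds the transition density of the joint chain and $\nu_{ps}$ is its pseudo spectral gap. They leave tight lower bounds open. Their bound also does not describe large populations. The constant $C_\infty$ is a product of $M$ client constants, and it grows exponentially with $M$ when the clients mix slowly (Section 3.2).

This leads to our question: *how short can the data streams be when many clients collaborate?* The density bound enters [1] as a device for changing measure. We show that it determines the exponents in the answer. Our contributions are the following.

(i) *Structure of chains with bounded density:* A kernel with density at most $C$ has at most $\lfloor C\rfloor-1$ slow modes. To first order, they lie in the same sector as those of a chain with $\lfloor C\rfloor$ states (Theorem 4.3).

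(ii) *The limit of collaboration:* We find the minimax sample complexity for many clients with different kernels, up to a factor depending only on $C$ (Corollary 4.6). A variant of Minibatch SGD with signed weights attains it in $O(L\Delta/\epsilon^2)$ rounds. The lower bound holds for all algorithms, including those that pool the raw data.

(iii) *The value of shared dynamics:* With a common unknown kernel, polynomially many clients can learn from streams of logarithmic length. We find the exponent of this polynomial (Corollary 4.8). With different kernels, no number of clients can do so.

## 2 Related Works

For a single Markovian stream, optimal or near-optimal dependence on the mixing time is known for several function classes [2–6]. In federated stochastic approximation, the variance term enjoys a linear speed-up [7–9], while the horizon is still required to exceed the mixing time. Recent generalization bounds for streaming FL also carry a mixing-time factor [10].

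The same obstacle appears in Markov chain Monte Carlo, where adding chains does not in general shorten the warm-up [11]. Couplings [12], regeneration [13] and parallel replicas [14] address it by controlling or restarting the chains. Our clients can only observe their streams.

Dmitriev and Dynkin [15] showed that every eigenvalue $\lambda\neq1$ of an $n\times n$ stochastic matrix satisfies $|\arg(1-\lambda)|\le\pi/2-\pi/n$. Karpelevich [16] described the whole eigenvalue region. Theorem 4.3 replaces the number of states by a density bound. Its proof clusters the values of slowly varying functions, an idea familiar from higher-order Cheeger inequalities [17] and from Miclo's work on hyperbounded operators [18].

We also borrow several tools.

- Polynomial acceleration is classical, with Chebyshev polynomials for real spectra [19] and Faber-type polynomials for complex spectra [20]. The square root in our rate for $n=2$ is the familiar Chebyshev one.
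- Trading variance for a logarithmic extrapolation range is known from the prediction of unseen species [21].
- Lower bounds from priors dual to polynomial approximation follow [22, 23].
- Our rule for shared dynamics is related to nonlinear acceleration [24] and to the adaptive filters of Juditsky and Nemirovski [25].
- We handle heterogeneous objectives with a control variate, as is common in FL [26].

## 3 Problem Setup

### 3.1 Streaming Federated Learning

Client $m\in\{1,\dots,M\}$ has a loss $f_m(w;x)$ with $w\in\mathbb R^d$, and a target distribution $\pi_m$ on a Polish space $\Omega_m$. The objectives are
$$F_m(w)=\mathbb E_{x\sim\pi_m}f_m(w;x),\qquad F=\frac1M\sum_{m=1}^MF_m.$$
Each client observes $N\ge1$ samples $x_0^m,\dots,x_{N-1}^m$ in total. In the notation of [1], $N=KT$. An algorithm is any randomized map from these $MN$ samples to a point $\hat w$. It may know the losses and all constants in the assumptions, but not the laws of the streams.

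### 3.2 Markovian Data Streams

Let $P$ be a kernel with stationary law $\pi$. Operator norms are taken on $L_0^2(\pi)$, the space of complex square-integrable functions with mean zero. The pseudo spectral gap [27] is $\nu_{ps}(P)=\max_{k\ge1}(1-\|P^k\|^2)/k$.

**Assumption 3.1.** The streams are independent Markov chains with arbitrary initial laws. Stream $m$ has kernel $P_m$ and stationary law $\pi_m$, and $\nu_{ps}(P_m)\ge\nu=1/\tau$.

**Assumption 3.2.** For all $m$ and all $x\in\Omega_m$, we have $P_m(x,\cdot)\le C\pi_m$.

These follow from the assumptions of [1] on the joint chain. If $C_m$ is the best constant for client $m$, then $C_\infty=\prod_mC_m$, whereas we may take $C=\max_mC_m$.

The Hilbert–Schmidt norm gives $\|P_m\|^2\le C_m-1$, and hence $C_m\ge2-\nu_{ps}(P_m)$. Thus $C_\infty$ is exponential in $M$ for slowly mixing clients. The same inequality shows that a fixed $C<2$ excludes slow mixing, so we assume $C\ge2$. The largest mixing time in the class is then of order $\tau$.

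## 4 Convergence Analysis

### 4.1 Assumptions

**Assumption 4.1.** $F$ is $L$-smooth, and $F(w_0)-\inf F\le\Delta$.

**Assumption 4.2.** For all $m,w,x$, we have $\nabla F_m(w)=\mathbb E_{\pi_m}\nabla f_m(w;\cdot)$ and $\|\nabla f_m(w;x)-\nabla F_m(w)\|\le\sigma$.

Let $\mathcal F$ be the class of problems, in any dimension, that satisfy these four assumptions. Let $\mathcal F_{\rm sh}\subset\mathcal F$ be the subclass with $P_1=\dots=P_M$. Neither class restricts the heterogeneity of the losses or of the initial laws.

An algorithm is *$\epsilon$-accurate* on a class if $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon^2$ for every problem in it. We write $N^*$ for the least $N$ that admits an $\epsilon$-accurate algorithm on $\mathcal F$. Throughout, $\epsilon\le\sigma/2$ and
$$n=\lfloor C\rfloor,\quad\alpha=\frac n{n+2},\quad\phi=\frac\pi2-\frac\pi n,\quad\ell=\log\frac{\tau\sigma}\epsilon,\quad T=\left\lceil\frac{4L\Delta}{\epsilon^2}\right\rceil.$$
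The letters $c$ and $\kappa$ denote small and large positive constants, which may change from line to line. They depend only on $C$, as do the constants in $\lesssim$ and $\asymp$. Our rate is
$$\mathsf N(M)=\tau\ell\left(\frac{\ell}{\log M}\right)^{2/n}+\tau^{n/(n+2)}\ell .$$

### 4.2 Slow Modes of Chains with Bounded Density

Let $\mathcal S=\{re^{i\vartheta}:r\ge0,\ |\vartheta|\le\phi\}$.

**Theorem 4.3.** *Let $P$ have stationary law $\pi$, with $P(x,\cdot)\le C\pi$ for all $x$. Let $Q=(I+P)/2$.*

*(a) For every unit vector $f\in L^2(\pi)$ and every $u\in\mathbb C$,*
$$\operatorname{dist}(u,\mathcal S)\lesssim\|(I-P)f-uf\|+|u|^{5/4}.$$

*(b) For every integer $h\ge1$, there is a real contraction $B_0$ on $L_0^2(\pi)$ of rank at most $n-1$ such that $\|Q^h-B_0\|\le e^{-ch}$.*

The proof is in Appendix B. A slow directed cycle on $n$ states shows that neither the angle nor the rank can be reduced. Part (a) covers approximate eigenvectors, which is necessary for our purposes because $P$ need not be normal.

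### 4.3 Extrapolated Minibatch SGD

For a polynomial $p(z)=\sum_kp_kz^k$ and a sequence of vectors $y$, write $p[y]=\sum_kp_ky_k$ and $\|p\|_1=\sum_k|p_k|$.

In each round, all clients evaluate a gradient at their first sample. A fresh group of clients measures how the gradient changes along the stream, and a rule $\mathrm{Ext}$ extrapolates this change to equilibrium.

> **Algorithm 1: Extrapolated Minibatch SGD**
>
> **Input:** initial model $w_0$, group size $b$, rule $\mathrm{Ext}$.
>
> Each client stores its $N$ samples. The server draws disjoint groups $S_0,\dots,S_{T-1}$ of $b$ clients, uniformly at random. For $t=0,\dots,T-1$:
>
> 1. For $0\le k\le N-2$, set $\hat y_k=\frac1b\sum_{m\in S_t}\big(\nabla f_m(w_t;x_{k+1}^m)-\nabla f_m(w_t;x_0^m)\big)$.
> 2. Set $g_t=\frac1M\sum_{m=1}^M\nabla f_m(w_t;x_0^m)+\mathrm{Ext}(\hat y)$.
> 3. Set $w_{t+1}=w_t-g_t/L$.
>
> **Output:** a uniformly random element $\hat w$ of $w_0,\dots,w_{T-1}$.

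**Theorem 4.4.** *Let $M\ge M_0:=2^{24}T^2(\sigma/\epsilon)^6$. There are a group size $b$ and a real polynomial $p$, depending only on $C,\tau,\sigma/\epsilon$ and $M$, such that Algorithm 1 with $\mathrm{Ext}(\hat y)=p[\hat y]$ is $\epsilon$-accurate on $\mathcal F$ with $N\lesssim\mathsf N(M)$.*

The proof is in Appendix C.2. This rule is linear, so each client sends at most two vectors per round.

### 4.4 Lower Bound

**Theorem 4.5.** *Let $\tau\ge\kappa$, $\epsilon\le\sigma/\tau^2$, $L\Delta\ge113\epsilon^2$ and $M\ge\sigma^2/\epsilon^2$. Then $N^*\gtrsim\mathsf N(M)$. This holds already for finite state spaces and a one-dimensional quadratic loss common to all clients.*

The proof is in Appendix D.2. The two theorems together give our main result.

**Corollary 4.6.** *If $\tau\ge\kappa$, $\epsilon\le\sigma/\tau^2$, $L\Delta\ge113\epsilon^2$ and $M\ge M_0$, then*
$$N^*\asymp\tau\log\frac\sigma\epsilon\left(\frac{\log(\sigma/\epsilon)}{\log M}\right)^{2/\lfloor C\rfloor}+\tau^{\lfloor C\rfloor/(\lfloor C\rfloor+2)}\log\frac\sigma\epsilon .$$
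*The rate is attained with $O(L\Delta/\epsilon^2)$ communication rounds.*

### 4.5 Shared Dynamics

The weights in Theorem 4.4 must suppress every slow mode that any client could have. With a common kernel there are only $n-1$ such modes, and the weights can be fitted to the data.

**Theorem 4.7.** *(a) Let $\kappa\ell\le N\le\tau$ and*
$$M\ge\kappa\,T(\sigma/\epsilon)^3(\tau/N)^{4(n-1)}.$$
*Then Algorithm 1, with a rule $\mathrm{Ext}$ computed by a convex program, is $\epsilon$-accurate on $\mathcal F_{\rm sh}$.*

*(b) Let $C$ be a non-integer, $\tau\ge\kappa$, $\epsilon\le c\sigma$ and $L\Delta\ge113\epsilon^2$. Every $\epsilon$-accurate algorithm on $\mathcal F_{\rm sh}$ requires*
$$M\gtrsim\max\left\{(\tau/N)^{2(n-1)},\ e^{-\kappa N\epsilon^2/\sigma^2}(\tau/N)^{4(n-1)}\right\}.$$

The proofs are in Appendices C.3 and D.3.

**Corollary 4.8.** *Fix $L,\Delta,\sigma$ and a non-integer $C>2$. Let $\tau\to\infty$ and $\epsilon\to0$ with $\epsilon=\tau^{-o(1)}$, and let $N=\lceil\kappa\log\tau\rceil$. The least number of clients that admits an $\epsilon$-accurate algorithm on $\mathcal F_{\rm sh}$ is $\tau^{4(\lfloor C\rfloor-1)+o(1)}$.*

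Indeed, in this regime $\ell\sim\log\tau$, and $N$, $T$, $\sigma/\epsilon$ and $e^{\kappa N\epsilon^2/\sigma^2}$ are all $\tau^{o(1)}$.

### 4.6 Discussion

**Impact of the number of clients:** Linear speed-up cannot continue indefinitely. In the range of Corollary 4.6, any fixed polynomial number of clients still needs order $\tau\log(\sigma/\epsilon)$ samples each. Larger populations gain a power of $\log M$. The gain stops when $\log M\asymp\tau^{\alpha}\ell$.

**Impact of the density bound:** With unlimited clients, the dependence on $\tau$ is $\tau^{1/2}$ for $2\le C<3$, $\tau^{3/5}$ for $3\le C<4$, $\tau^{2/3}$ for $4\le C<5$, and so on. The exponent jumps at every integer and tends to $1$. Without a density bound, no exponent below $1$ is possible.

**Impact of heterogeneity:** The upper bounds allow arbitrarily different losses, and the lower bounds use a single loss. Heterogeneous losses therefore do not affect these exponents. Heterogeneous dynamics do: they raise the shortest usable stream from logarithmic to polynomial length in $\tau$.

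## 5 Conclusion

Clients can learn a stationary objective from streams shorter than the mixing time, without reversibility and without control over their chains. A density bound $C$ makes a general chain behave on long time scales like a chain with $\lfloor C\rfloor$ states. This determines the optimal rate for heterogeneous dynamics and the optimal client exponent for shared dynamics.

# Appendix

## A Preliminaries

We use three classical facts [28, 29].

- **Bernstein's inequality.** If $\deg q\le D$, then $|q'(0)|\le D\max_{[-1,1]}|q|$.
- **The Bernstein–Walsh inequality.** If $\deg q\le D$, then $|q(z)|\le(2|z|+1)^D\max_{[-1,1]}|q|$ for all $z\in\mathbb C$.
- **Harmonic majorization.** In a bounded domain, $\log^+|q(z)|$ is at most the average of its boundary values under harmonic measure from $z$. In the unit half-disc, the circular arc has harmonic measure at most $2|z|$ from $z$.

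Call a kernel *admissible* if $\nu_{ps}(P)\ge\nu$ and $P(x,\cdot)\le C\pi$ for all $x$. Such a kernel is Hilbert–Schmidt. Some $k\le1/\nu$ satisfies $\|P^k\|^2\le1-k\nu$, so for all $j\ge0$,
$$\|P^j\|\le2e^{-\nu j/2},\qquad\|Q^j\|\le2\left(\frac{1+e^{-\nu/2}}2\right)^j\le2(1-\nu/8)^j.\tag{1}$$
We also use the identities $\alpha(\pi-\phi)=\pi/2$ and $(1-\alpha)/\alpha=2/n$.

## B Markov Chains with Bounded Density

For $f\in L^2(\pi;\mathbb C^j)$, define
$$\mathcal E(f)=\operatorname{Re}\langle(I-P)f,f\rangle=\frac12\iint|f(y)-f(x)|^2P(x,dy)\pi(dx).$$

**Lemma B.1.** *If $P(x,\cdot)\le C\pi$ for all $x$, there is a function $\tilde f$ with at most $n$ values such that $\|f-\tilde f\|^2\lesssim\mathcal E(f)$.*

*Proof.* Since $C<n+1$, we can fix $\xi\in(0,1)$ with $(1-\xi)/C>1/(n+1)$. Set
$$r(x)^2=\xi^{-1}\int|f(y)-f(x)|^2P(x,dy)+\mathcal E(f).$$
Let $B_x$ be the closed ball with center $f(x)$ and radius $r(x)$. Markov's inequality gives $P(x,f^{-1}B_x)\ge1-\xi$, so $\pi(f^{-1}B_x)>1/(n+1)$. Hence at most $n$ of these balls can be pairwise disjoint.

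If $\mathcal E(f)=0$, almost all the balls are points, and $f$ takes at most $n$ values almost everywhere.

Otherwise the radii are bounded away from zero. Choose $x_1,x_2,\dots$ successively. At step $i$, among the balls disjoint from all earlier ones, take $B_{x_i}$ with radius at most twice the infimum. The process stops after at most $n$ steps.

For any $x$, the first chosen ball that meets $B_x$ has $r(x_i)\le2r(x)$. Thus $|f(x)-f(x_i)|\le3r(x)$. Rounding $f$ to the nearest $f(x_i)$ gives $\|f-\tilde f\|^2\le9(2/\xi+1)\mathcal E(f)$. ∎

The next lemma is a quadratic-form version of the bound of [15].

**Lemma B.2.** *Let $Z,Z'$ be complex random variables with the same law, supported on at most $n$ points. Then $\mathbb E[(Z-Z')\bar Z]\in\mathcal S$.*

*Proof.* The joint law is a circulation. It is therefore a mixture of uniform laws on the edges of directed cycles of lengths $j\le n$. On one such cycle, Parseval's identity writes the expectation as a non-negative combination of the numbers $1-e^{2\pi il/j}$. These lie in the convex cone $\mathcal S$. ∎

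**Proof of Theorem 4.3(a).** Let $A=I-P$ and $\eta=\|Af-uf\|$. Since $\operatorname{dist}(u,\mathcal S)\le|u|$, we may assume $\eta<|u|\le1$. Then $\mathcal E(f)\le2|u|$, and Lemma B.1 gives $\|f-\tilde f\|\lesssim|u|^{1/2}$.

Let $t=|u|^{-3/4}$. The operator $R=e^{-tA}$ is a Markov kernel preserving $\pi$. Lemma B.2, applied to the values of $\tilde f$ along one stationary step of $R$, gives $\langle(I-R)\tilde f,\tilde f\rangle\in\mathcal S$. Since $R$ is a contraction,
$$\operatorname{dist}\big(\langle(I-R)f,f\rangle,\mathcal S\big)\lesssim|u|^{1/2}.$$
On the other hand,
$$Rf-e^{-tu}f=-\int_0^te^{-(t-s)u}e^{-sA}(A-u)f\,ds,$$
which has norm at most $et\eta$ because $t|u|\le1$. Therefore
$$\langle(I-R)f,f\rangle=tu+O(t^2|u|^2+t\eta)=tu+O(|u|^{1/2}+t\eta).$$
As $\mathcal S$ is a cone, dividing by $t$ proves the claim. ∎

**Proof of Theorem 4.3(b).** Take orthonormal $f_1,\dots,f_n\in L_0^2$, and apply Lemma B.1 to $f=(f_1,\dots,f_n)$. Centering $\tilde f$ does not increase its distance to $f$. The centered coordinates of $\tilde f$ span a space of dimension at most $n-1$. Hence $\|f-\tilde f\|^2\ge1$, and $\sum_i\mathcal E(f_i)\ge c$.

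We have $\|Qf_i\|^2\le1-\mathcal E(f_i)/2$. By Hadamard's inequality, the Gram determinant of $Qf_1,\dots,Qf_n$ is at most $e^{-c/2}$. Thus $Q$ multiplies the Gram determinant of any $n$ vectors by at most $e^{-c/2}$, and $Q^h$ multiplies it by at most $e^{-ch/2}$.

It follows that every $n$-dimensional subspace contains a unit vector $g$ with $\|Q^hg\|^2\le e^{-ch/(2n)}$. Let $\Pi$ be the spectral projection of $(Q^h)^*Q^h$ for the interval $(e^{-ch/(2n)},\infty)$. It is real and has rank at most $n-1$. Take $B_0=Q^h\Pi$. ∎

## C Convergence Analysis

### C.1 From Extrapolation to Optimization

Let $\mathbb E_t$ denote expectation given all first samples $x_0^m$, the groups $S_0,\dots,S_{t-1}$, and the streams of those groups. These data determine $w_t$. Conditionally on them, $S_t$ is a uniform subset of the unused clients, and the unused streams are independent chains started at their first samples.

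Set
$$e_m=\nabla F_m(w_t)-\nabla f_m(w_t;x_0^m),\qquad y=\mathbb E_t\hat y.$$
Let $\theta_t$ be the average of $e_m$ over the unused clients.

**Lemma C.1.** *For every fixed real polynomial $p$ with $\deg p\le N-2$ and $p(1)=1$,*
$$\|p[y]-\theta_t\|\le\sqrt C\,\sigma\max_m\|p(P_m)\|,\qquad\mathbb E_t\|p[\hat y]-p[y]\|^2\le\frac{4\sigma^2\|p\|_1^2}b.\tag{2}$$
*Moreover, Algorithm 1 is $\epsilon$-accurate if*
$$M\ge8Tb\sigma/\epsilon\qquad\text{and}\qquad\mathbb E\|\mathrm{Ext}(\hat y)-\theta_t\|^2\le\epsilon^2/16\quad\text{for all }t.\tag{3}$$

*Proof.* For an unused client, let $g=\nabla f_m(w_t;\cdot)-\nabla F_m(w_t)$ and
$$Z_m=\sum_kp_k\big(g(x_{k+1}^m)-g(x_0^m)\big).$$
Then $p[\hat y]$ is the average of $Z_m$ over $S_t$, and $\mathbb E_tZ_m-e_m=(P_mp(P_m)g)(x_0^m)$. By Jensen's inequality and Assumption 3.2, the squared norm of this vector is at most
$$C\|p(P_m)g\|_{L^2(\pi_m)}^2\le C\sigma^2\|p(P_m)\|^2.$$
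Averaging over the unused clients gives the first bound.

For the second bound, condition on $S_t$ and decompose the variance. By independence, the expected conditional variance is $1/b$ times the average variance of $Z_m$. Sampling without replacement contributes at most $1/b$ times the average of $\|\mathbb E_tZ_m\|^2$. The bound follows from $\|Z_m\|\le2\sigma\|p\|_1$.

Finally, let $\bar e$ be the average of $e_m$ over all clients. Then $g_t-\nabla F(w_t)=\mathrm{Ext}(\hat y)-\bar e$. Under (3), $\|\bar e-\theta_t\|\le2\sigma Tb/M\le\epsilon/4$, so $\mathbb E\|g_t-\nabla F(w_t)\|^2\le\epsilon^2/4$. Smoothness gives
$$F(w_{t+1})\le F(w_t)-\frac1{2L}\|\nabla F(w_t)\|^2+\frac1{2L}\|g_t-\nabla F(w_t)\|^2.$$
Summing over $t$ yields $\mathbb E\|\nabla F(\hat w)\|^2\le2L\Delta/T+\epsilon^2/4\le\epsilon^2$. ∎

### C.2 Heterogeneous Dynamics

**Lemma C.2.** *Let $0<\delta\le1/2$ and $1\le s\le\tau/4$. There is a real polynomial $p$ with $p(1)=1$,*
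$$\deg p\lesssim\tau s^{\alpha-1}\log(\tau/\delta),\qquad\log\|p\|_1\lesssim s^\alpha\log(\tau/\delta),$$
*such that $\|p(P)\|\le\delta$ for every admissible kernel $P$.*

*Proof.* We construct a function that is much larger at $1$ than near any approximate eigenvalue of $Q$, and take its polynomial part. Small constants $v_0,c_1,c_0,c_2$, depending only on $C$, are fixed in that order. We require $c_1\le1/16$, $c_0\le1/6$ and $c_2\le c_1/4$. Put
$$\Lambda=s\nu,\quad a=c_1\nu,\quad\eta=c_2\nu,\quad z_0=1-a,\quad\gamma=c_0\Lambda(a/\Lambda)^\alpha.$$

*Step 1: construction.* Let $\mathcal I=[z_0-\Lambda,z_0]$. For an integer $J\ge1$, using principal branches, define
$$\zeta(z)=\frac{z-z_0}{z-z_0+\Lambda},\qquad\Psi(\zeta)=\zeta^\alpha+\zeta^{\alpha+1/8},\qquad G(z)=z^J\exp\big(c_0J\Lambda\Psi(\zeta(z))\big).$$
The function $G$ is holomorphic off $\mathcal I$. On $|z|>z_0$ it has a real Laurent expansion $\sum_{k\le J}G_kz^k$. Let $q(z)=\sum_{k=0}^JG_kz^k$.

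The expansion of $1-\zeta(z)$ in powers of $1/z$ has non-negative coefficients with sum $\Lambda/(a+\Lambda)\le1$. For $0<x\le1$, the Taylor coefficients of $(1-w)^x$ have absolute sum $2$. Those of $\Psi(1-w)$ therefore have absolute sum at most $2+4$. It follows that
$$\|q\|_1\le e^{6c_0J\Lambda}\le e^{J\Lambda}.\tag{4}$$

By conjugation symmetry, $\operatorname{Re}\Psi$ extends continuously across the negative axis. The extension is $\alpha$-Hölder on bounded sets. For $0\le\vartheta\le1/20$, we have
$$|\arg\zeta|\ge\pi-\phi-\vartheta\quad\Longrightarrow\quad\operatorname{Re}\Psi(\zeta)\le\vartheta|\zeta|^\alpha-\tfrac18|\zeta|^{\alpha+1/8}.\tag{5}$$
Indeed, $\alpha|\arg\zeta|$ lies in $[\pi/2-\vartheta,\pi]$, and $(\alpha+1/8)|\arg\zeta|$ lies in $[\pi/2+0.13,\,9\pi/8]$.

*Step 2: approximate eigenvalues.* Fix an admissible $P$, and let
$$E=\Big\{z\in\mathbb C:\inf_{f\in L_0^2,\ \|f\|=1}\|(Q-z)f\|\le\eta\Big\}.$$
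This set is compact. Since $P$ is compact, the Fredholm alternative shows that $z-Q$ is invertible for $z\notin E\cup\{1/2\}$. Its inverse there has norm at most $1/\eta$.

For all sufficiently small $c_2$, every $z=1-u\in E$ satisfies
$$|z|\le1-\frac\nu{16},\qquad|\arg u|\le\phi+\kappa\left(\frac\eta{|u|}+|u|^{1/4}\right),\qquad1-|z|\ge c|u|,\tag{6}$$
with $c$ and $\kappa$ independent of $c_2$.

For the first bound, (1) gives $\|(z-Q)^{-1}\|\le32/\nu<1/\eta$ whenever $|z|\ge1-\nu/16$. In particular, $\operatorname{Re}u\ge\nu/16$ on $E$. The second bound now follows from Theorem 4.3(a), applied to $2u$.

For the third bound, choose a small constant $u_0$. If $|u|\le u_0$, the second bound gives $|\arg u|\le\pi/2-\pi/(2n)$. Hence $1-|z|^2=2\operatorname{Re}u-|u|^2\gtrsim|u|$. If $|u|>u_0$, we use $|z-\frac12|\le\frac12+\eta$ to get
$$|z|^2+|u|^2=2|z-\tfrac12|^2+\tfrac12\le1+3\eta.$$
Again $1-|z|^2\gtrsim|u|$.

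*Step 3: the size of $G$.* Define
$$\mathcal D=\{|z|\le z_0-\Lambda/2\},\qquad\mathcal K=E\cup\mathcal I\cup\mathcal D,\qquad\mathcal A=\{z_0-\Lambda/2\le|z|\le1\}.$$
On $\mathcal A$ we have $|z-z_0+\Lambda|\ge\Lambda/2$. So $|\zeta|\le3$ there, and $\zeta$ is $(4/\Lambda)$-Lipschitz. Let
$$U(z)=\log|z|+c_0\Lambda\operatorname{Re}\Psi(\zeta(z))$$
be the continuous extension of $J^{-1}\log|G|$ to $\mathcal A$. Since $\zeta(1)\ge a/(2\Lambda)$, we have $U(1)\ge\gamma/2$.

We claim that $U\le\gamma/8$ on $\mathcal K\cap\mathcal A$. There are three cases.

First, if $z\in\mathcal I$, then $\zeta\le0$, and (5) with $\vartheta=0$ gives $U(z)\le0$.

Second, let $z=1-u\in E$ with $v:=|u|/\Lambda\le v_0$. Write
$$\zeta=\frac{-u}\Lambda\cdot\frac{1-a/u}{1+(a-u)/\Lambda},\qquad\text{where }\frac a{|u|}\le16c_1.$$
For small $v_0$ and $c_1$, this gives $|\zeta|\asymp v$. By (6), the hypothesis of (5) holds with $\vartheta=\kappa(a/|u|+v^{1/4})\le1/20$. Therefore
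$$\operatorname{Re}\Psi(\zeta)\le\kappa\frac a{|u|}v^\alpha+\big(\kappa v^{\alpha+1/4}-cv^{\alpha+1/8}\big).$$
Choose $v_0$ so that the bracket is non-positive. The remaining term equals $\kappa(a/|u|)^{1-\alpha}(a/\Lambda)^\alpha$. Choose $c_1$ so that it is at most $\frac18(a/\Lambda)^\alpha$. Then $U(z)\le\gamma/8$.

Third, let $z\in\partial\mathcal D$, or let $z\in E$ with $|u|>v_0\Lambda$. Then $\log|z|\le-c\Lambda$, by the definition of $\mathcal D$ or by (6). Since $|\Psi(\zeta)|\le7$, a small $c_0$ gives $U(z)\le0$. This proves the claim.

*Step 4: a contour integral.* Take a square grid of mesh $\eta$. Let $\Gamma$ be the oriented boundary of the union of the closed squares that meet $\mathcal K$. This cycle avoids $\mathcal K$ and winds once around each point of $\mathcal K$. It lies in $\{|z|\le1-a/2\}$ and has length $O(1/\eta)$.

Each point of $\Gamma$ lies in $\mathcal A$, within $2\eta$ of $\mathcal K\cap\mathcal A$. Over this distance, $U$ changes by at most $\kappa\Lambda(\eta/\Lambda)^\alpha$. This is at most $\gamma/8$ for small $c_2$. Thus $|G|\le e^{J\gamma/4}$ on $\Gamma$.

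Integrating term by term on $|z|=2$ and then applying Cauchy's theorem gives
$$q(Q)=\frac1{2\pi i}\oint_\Gamma G(z)(z-Q)^{-1}dz,\qquad q(1)=G(1)+\frac1{2\pi i}\oint_\Gamma\frac{G(z)}{z-1}dz.$$
Since $G(1)\ge e^{J\gamma/2}$, we obtain
$$\|q(Q)\|+|q(1)-G(1)|\le\kappa\tau^2e^{-J\gamma/4}G(1).$$
Choose $J\asymp\gamma^{-1}\log(\tau/\delta)$ so that the right side is at most $\delta G(1)/2$. Then $q(1)\ge G(1)/2\ge1/2$.

Set $p(z)=q((1+z)/2)/q(1)$, which does not depend on $P$. It satisfies $p(1)=1$ and $\|p(P)\|\le\delta$. By (4), $\|p\|_1\le2e^{J\Lambda}$. The stated bounds follow from $\gamma\asymp\nu s^{1-\alpha}$. ∎

**Proof of Theorem 4.4.** Let $\delta=\epsilon/(8\sqrt C\sigma)$, so that $\log(\tau/\delta)\asymp\ell$. Put
$$s=\min\big\{(c\log M/\ell)^{1/\alpha},\ \tau/4\big\}.$$
If $s\ge1$, take $p$ from Lemma C.2. For small $c$, it has $\|p\|_1\le M^{1/4}$ and $\deg p\lesssim\mathsf N(M)$.

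If $s<1$, then $\mathsf N(M)\gtrsim\tau\ell$. In this case take $p(z)=z^J$ with $J=\lceil2\tau\log(2/\delta)\rceil$. It satisfies the same two bounds, and $\|p(P)\|\le\delta$ by (1).

Let $N=\deg p+2$ and $b=\lceil256\|p\|_1^2\sigma^2/\epsilon^2\rceil$. By (2), the bias and the standard deviation of $p[\hat y]$ are each at most $\epsilon/8$. Moreover,
$$8Tb\sigma/\epsilon\le2^{12}T(\sigma/\epsilon)^3\sqrt M\le M.$$
Hence (3) holds. ∎

### C.3 Shared Dynamics

**Proof of Theorem 4.7(a).** Let $h=\lfloor(N-2)/(2n)\rfloor\asymp N$ and $B=Q^h$. Take $B_0$ from Theorem 4.3(b).

*Step 1: good weights exist.* By (1) and $h\le\tau$, we have $\|(I-B)^{-1}\|\lesssim\tau/h$. Since $h\ge\kappa\ell$, a Neumann series gives the same bound for $(I-B_0)^{-1}$. The eigenvalues $\mu_j$ of $B_0$ on its range therefore satisfy $|\mu_j|\le1$ and $|1-\mu_j|\gtrsim h/\tau$. There are at most $n-1$ of them, counted with multiplicity. The real polynomial
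$$\chi(z)=z\prod_j\frac{z-\mu_j}{1-\mu_j}$$
has degree at most $n$ and satisfies
$$\chi(1)=1,\qquad\|\chi\|_1\le W:=\kappa(\tau/h)^{n-1}.$$
The Cayley–Hamilton theorem gives $\chi(B_0)=0$. Since $B$ and $B_0$ are contractions, $\|\chi(B)\|\le nWe^{-ch}$.

*Step 2: the rule.* Let $\lambda(z)=((1+z)/2)^h$. For $0\le j\le2n$, put $\hat v_j=\lambda^j[\hat y]$ and $v_j=\lambda^j[y]$. Define
$$\mathrm{Res}(q,\theta)=\max_{0\le j\le n}\Big\|\sum_{i=0}^nq_i\hat v_{i+j}-\theta\Big\|.$$
Minimize this convex function over $\theta\in\mathbb R^d$ and $q\in\mathbb R^{n+1}$, subject to $\sum_iq_i=1$ and $\|q\|_1\le W$. Let $(\hat q,\hat\theta)$ be a measurable choice of minimizer, and set $\mathrm{Ext}(\hat y)=\hat\theta$.

*Step 3: its error.* The vector $\sum_{i,j}\hat q_i\chi_j\hat v_{i+j}$ is within $W\,\mathrm{Res}(\hat q,\hat\theta)$ of $\hat\theta$. It is also within $W\,\mathrm{Res}(\chi,\theta_t)$ of $\theta_t$. Since $(\chi,\theta_t)$ is feasible,
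$$\|\hat\theta-\theta_t\|\le2W\,\mathrm{Res}(\chi,\theta_t).$$
The first bound in (2), applied to $\lambda^j\cdot(\chi\circ\lambda)$, gives
$$\mathrm{Res}(\chi,\theta_t)\le W\max_j\|\hat v_j-v_j\|+\sqrt C\,\sigma nWe^{-ch}.$$
The second bound in (2), with $\|\lambda^j\|_1=1$, gives $\mathbb E\max_j\|\hat v_j-v_j\|^2\lesssim\sigma^2/b$. Therefore
$$\mathbb E\|\hat\theta-\theta_t\|^2\lesssim\sigma^2W^4\big(b^{-1}+e^{-2ch}\big).$$
This is at most $\epsilon^2/16$ for $b=\lceil\kappa W^4\sigma^2/\epsilon^2\rceil$ and $h\ge\kappa\ell$. The hypothesis on $M$ gives the other condition in (3). ∎

## D Lower Bounds

### D.1 Reduction to Testing

A *model* consists of a stochastic matrix $K$ on $\{0,\dots,n-1\}$ and a function $\beta$ from this set to $[-1,1]$. We require that $\nu_{ps}(K)\ge\nu$ and that the stationary law $\mu$ satisfies $\min_j\mu(j)\ge1/C$.

Run a chain $(H_k)$ with kernel $K$ from $H_0=0$. Given this chain, let $Y_k\in\{-1,1\}$ be independent with means $\beta(H_k)$. The *value* of the model is $\theta=\sum_j\mu(j)\beta(j)$.

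**Lemma D.1.** *Let $\Pi_0,\Pi_1$ be distributions on models whose mean values differ by $40\epsilon/\sigma$. Let $\mathsf P_i$ be the law of $(Y_0,\dots,Y_{N-1})$ when the model is drawn from $\Pi_i$. Suppose that $L\Delta\ge113\epsilon^2$ and*
$$\mathrm{TV}(\mathsf P_0^{\otimes M},\mathsf P_1^{\otimes M})\le1/4.$$
*If $M\ge\sigma^2/\epsilon^2$, no algorithm is $\epsilon$-accurate on $\mathcal F$. If both $\Pi_i$ are point masses, then without this condition on $M$, no algorithm is $\epsilon$-accurate on $\mathcal F_{\rm sh}$.*

*Proof.* Under hypothesis $i$, draw the clients' models independently from $\Pi_i$. Also draw one uniformly random ordered partition of $\{1,\dots,nR\}$ into $n$ blocks of size $R$, common to all clients. A client observes $x_k=(\xi_k,Y_k)$, where $\xi_k$ is drawn uniformly from block $H_k$.

Given the models and the partition, these are independent Markov chains. Their transition densities are $K(j,j')/\mu(j')\le C$. The $k$-step operator is conditional expectation given the block, followed by $K^k$, so it has the same norm as $K^k$. The kernels are therefore admissible.

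The labels $\xi$ reveal almost nothing. Given all $H$ and $Y$, the $MN$ labels are distinct except with probability at most $(MN)^2/R$. When they are distinct, symmetry makes them a uniformly random sequence of distinct labels. For large $R$, the laws of the full data under the two hypotheses thus have total variation distance at most $1/2$.

Let $\theta^\circ$ be the midpoint of the two mean values. Take $w_0=0$ and
$$f_m(w;(\xi,y))=\frac L2w^2-\frac\sigma2(y-\theta^\circ)w.$$
Assumption 4.2 holds. Moreover, $F'(w)=Lw-Z$, where $Z=\frac\sigma2(\frac1M\sum_m\theta_m-\theta^\circ)$.

Under the two hypotheses, $Z$ has means $\pm10\epsilon$ and variance at most $\epsilon^2/4$. With probability at least $0.99$, it is within $5\epsilon$ of its mean. On this event, $F(0)-\inf F=Z^2/(2L)\le\Delta$, so the problem belongs to the class.

For such a problem, an $\epsilon$-accurate algorithm has $|L\hat w-Z|<5\epsilon$ with probability at least $0.96$. The sign of $\hat w$ thus identifies each hypothesis with probability at least $0.95$. This requires total variation distance at least $0.9$, a contradiction. ∎

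### D.2 Heterogeneous Dynamics

**Lemma D.2.** *Let $0<\delta\le1/4$ and $V=\{re^{\pm i\phi}:\delta\le r\le1\}$. Every polynomial $q$ of degree at most $D$ satisfies*
$$|q(0)|\le e^{\kappa D\delta^\alpha}\max_V|q|.$$

*Proof.* Normalize $\max_V|q|=1$, and let $m(r)=\max_{|u|\le r}\log^+|q(u)|$. The Bernstein–Walsh inequality for the segment $[\frac14,1]e^{i\phi}$ gives $m(1)\lesssim D$.

On the two radii $[0,1]e^{\pm i\phi}$, we have $\log^+|q|\le m(\delta)$. They cut the unit disc into sectors of opening at most $2\pi-2\phi=\pi/\alpha$. A power map sends each sector to a half-disc, so its arc has harmonic measure at most $2|u|^\alpha$ from $u$. Hence
$$m(2\delta)\le m(\delta)+\kappa D\delta^\alpha.$$

Now slit the disc $\{|u|<2\delta\}$ along $[\delta,2\delta)e^{i\phi}$, where $\log^+|q|=0$. The harmonic measure of the slit is positive and continuous on $\{|u|\le\delta\}$, with value $1$ at the tip. By scaling, its minimum there is an absolute constant $c_*>0$. Thus $m(\delta)\le(1-c_*)m(2\delta)$.

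Combining the two inequalities gives $m(\delta)\lesssim D\delta^\alpha$. ∎

**Proof of Theorem 4.5.** Suppose that $1\le N\le c_3\mathsf N(M)$, with $c_3$ small. The hypotheses give $\log M\ge\ell$, so $N\le2c_3\tau\ell$. Set
$$D=\min\{N,\lceil\log_2M\rceil\},\qquad\Lambda=\frac D{12N},\qquad s_0=n^2\nu.$$
For small $c_3$ and large $\tau$, we have $s_0/\Lambda\le1/4$.

*Step 1: rotating chains.* For $s\in[s_0,\Lambda]$, let $K_s$ move from $j$ to $j+1\bmod n$ with probability $s$, and stay at $j$ otherwise. Its stationary law is uniform. It is normal, and
$$1-\|K_s\|^2=4s(1-s)\sin^2(\pi/n)\ge\nu.$$
Let $\omega=e^{2\pi i/n}$ and $u_s=s(1-\omega)$. Then $\arg u_s=-\phi$ and $\mathbb E\,\omega^{H_k}=(1-u_s)^k$.

*Step 2: a prior that hides the means.* A real polynomial has equal modulus at conjugate points. By Lemma D.2 and scaling, every real $q$ of degree at most $D$ satisfies
$$A|q(0)|\le\max_{s\in[s_0,\Lambda],\ |z|=1}\operatorname{Re}\big(zq(u_s)\big),\qquad A:=\exp\big(-\kappa D(s_0/\Lambda)^\alpha\big).$$
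The Hahn–Banach and Riesz theorems give a signed measure $\varpi$ on pairs $(s,z)$, of norm at most $1$, such that
$$Aq(0)+\int\operatorname{Re}\big(zq(u_s)\big)\,d\varpi=0\qquad\text{for all such }q.\tag{7}$$
We may take $\varpi$ to be a probability measure. To do so, replace its negative part by the reflection of that part under $z\mapsto-z$, and add mass symmetric in $z$.

For $0\le k<N$, put
$$\psi_k=A+\int\operatorname{Re}\big(z(1-u_s)^k\big)\,d\varpi.$$
If $D=N$, then $\psi_k=0$ by (7). Otherwise, apply (7) to the Taylor polynomial of degree $D$ of $(1-u)^k$. Since $|u_s|\le2\Lambda$,
$$|\psi_k|\le\sum_{j>D}\binom kj(2\Lambda)^j\le\sum_{j>D}\left(\frac{2eN\Lambda}j\right)^j\le2^{-D}\le\frac1M.\tag{8}$$

*Step 3: a prior that hides all correlations.* An algorithm can also use products of observations. We remove this information by randomizing the amplitude of $\beta$.

By Bernstein's inequality and the same duality, there is a signed measure on $[-1,1]$, of norm at most $1$, that represents $q\mapsto q'(0)/N$ on polynomials of degree at most $N$. Its total mass is zero. It is therefore a difference $\lambda_1-\lambda_0$ of probability measures.

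Under $\Pi_i$, draw $(s,z)\sim\varpi$ and $\rho\sim\lambda_i$ independently. Use the model with matrix $K_s$ and
$$\beta(j)=\frac\rho2\big(A+\operatorname{Re}(z\omega^j)\big).$$
Its value is $\rho A/2$, so the two mean values differ by $A/(2N)$.

Given the model, a sign sequence $y$ has probability $2^{-N}\mathbb E\prod_{k<N}(1+y_k\beta(H_k))$. This is a polynomial of degree at most $N$ in $\rho$. Integration against $\lambda_1-\lambda_0$ keeps only its linear term, so
$$\mathsf P_1(y)-\mathsf P_0(y)=\frac{2^{-N}}{2N}\sum_{k<N}y_k\psi_k.$$
By (8), $\mathrm{TV}(\mathsf P_0,\mathsf P_1)\le1/(4M)$. The $M$-fold products are thus at distance at most $1/4$.

*Step 4: the separation.* We have $\log(1/A)\lesssim D^{1-\alpha}(\nu N)^\alpha$.

If $N\le2c_3\tau^\alpha\ell$, then $D\le N$ gives $\log(1/A)\lesssim c_3\ell$. Otherwise $N\le2c_3\tau\ell(\ell/\log M)^{2/n}$, and $D\lesssim\log M$ gives $\log(1/A)\lesssim c_3^\alpha\ell$.

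Let $\ell_0=\log(\sigma/\epsilon)$. Since $\tau\le e^{\ell_0/2}$, we have $\ell\le\frac32\ell_0\le6e^{\ell_0/4}$. For small $c_3$, it follows that $A\ge e^{-\ell_0/4}$ and $N\le12c_3e^{3\ell_0/4}$. Hence
$$\frac A{2N}\ge\frac{\epsilon}{24c_3\sigma}\ge\frac{40\epsilon}\sigma.$$
Replace $\Pi_1$ by a convex combination of $\Pi_0$ and $\Pi_1$ that makes the difference exactly $40\epsilon/\sigma$. This does not increase $\mathrm{TV}(\mathsf P_0,\mathsf P_1)$. Lemma D.1 now shows that $N$ samples do not suffice. ∎

### D.3 Shared Dynamics

**Proof of Theorem 4.7(b).** Let $r=n-1$ and $\varsigma=C/n-1\in(0,1/2)$. Let $K_0$ be the walk on the path $\{0,\dots,r\}$ that moves to each neighbor with probability $s$ and otherwise stays. Let $K_1$ be the same walk, except that it moves from $r$ to $r-1$ with probability $(1+\varsigma)s$.

The stationary law $\mu_0$ is uniform, and $\mu_1\propto(1,\dots,1,(1+\varsigma)^{-1})$. Both have all masses at least $1/C$, and $\mu_1(0)-\mu_0(0)\ge c$.

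Each $K_i$ equals $I+sG_i$ for a fixed irreducible reversible generator $G_i$. For large $\tau$, the choice $s=\kappa\nu$ therefore gives $\nu_{ps}(K_i)\ge\nu$. In both models take $\beta=\rho\mathbf 1_{\{0\}}$, where $\rho\asymp\epsilon/\sigma$ is chosen so that the values differ by $40\epsilon/\sigma$. Since $\epsilon\le c\sigma$, we may assume $\rho\le1/2$.

Generate both walks by declaring each step active with probability $2s$. At active steps use the kernel $I+G_i/2$, and at other steps stay. Use the same active times for both walks, and couple them to agree until they reach $r$.

Reaching $r$ and returning to $0$ takes at least $2r$ active steps. Hence the two laws of $v=(\mathbf 1\{H_k=0\})_{k<N}$ have total variation distance at most
$$\Xi:=(2sN)^{2r}.$$
The law of $Y$ given $v$ is the same in both models, so $\mathrm{TV}(\mathsf P_0,\mathsf P_1)\le\Xi$. By Lemma D.1, an accurate algorithm requires $M\Xi>1/4$. This is the first bound.

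For the second bound, take densities and norms with respect to the uniform law on $\{-1,1\}^N$. Given $v$, the density of $Y$ is $\mathsf d_v(y)=\prod_k(1+\rho v_ky_k)$. Independence of the coordinates gives
$$\|\mathsf d_v\|_4^4\le(1+6\rho^2+\rho^4)^N\le e^{7N\rho^2},\qquad\|1/\mathsf d_v\|_2^2\le\left(\frac{1+\rho^2}{(1-\rho^2)^2}\right)^N\le e^{4N\rho^2}.$$
The density $\mathsf p_i$ of $\mathsf P_i$ is a mixture of the $\mathsf d_v$. The Cauchy–Schwarz, Minkowski and Jensen inequalities yield
$$\chi^2(\mathsf P_1\,\|\,\mathsf P_0)\le\|\mathsf p_1-\mathsf p_0\|_4^2\,\|1/\mathsf p_0\|_2\le4\Xi^2e^{6N\rho^2}.$$
If $4M\Xi^2e^{6N\rho^2}\le1/8$, then $\mathrm{KL}\le\chi^2$ and Pinsker's inequality give $\mathrm{TV}(\mathsf P_0^{\otimes M},\mathsf P_1^{\otimes M})\le1/4$. By Lemma D.1, an accurate algorithm therefore requires
$$M\gtrsim e^{-6N\rho^2}(\tau/N)^{4(n-1)}.\qquad∎$$

## E Limitations

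**Range of tightness:** Corollary 4.6 concerns many clients and accuracies $\epsilon\le\sigma/\tau^2$. Theorem 4.4 also holds at coarser accuracies, but we do not prove a matching lower bound there. The threshold $M_0$ is not optimized.

**Shared dynamics:** The exponent $4(n-1)$ is proved sharp in the regime of Corollary 4.8. For fixed small accuracy, non-integer $C$ and streams of polynomial length, Theorem 4.7 only places it between $2(n-1)$ and $4(n-1)$.

**Constants and resources:** The constants depend on $C$ and deteriorate as $C$ approaches the next integer. In Theorem 4.7(b), they also deteriorate as $C$ decreases to $n$. The algorithms need valid values of $C$ and $\tau$, and each client stores its $N$ samples instead of refreshing a cache in every round. The lower bounds hold with unlimited memory and communication.
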